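# Learning Function-Free Horn Expressions: A Proof by Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardon (1999) proved that function-free first-order Horn expressions can be learned exactly from equivalence and membership queries. A short, self-contained proof of this theorem is given, for the same algorithm and with the same bounds. The original analysis carries two invariants through the run of the algorithm by induction. Here a stored example is traced back to a single counter example, and only the iteration in which that counter example arrived is examined. The analysis then consists of one lemma and a count. The results for the normal semantics and for clauses with equality follow as well.

**Keywords:** exact learning, queries, Horn expressions, inductive logic programming

## 1. Introduction

We consider the identification of an unknown Horn expression in the query model of Angluin (1988). The propositional problem was solved by Angluin, Frazier, and Pitt (1992), whose algorithm keeps a list of negative examples and shrinks them by intersection. Khardon (1999) lifted this algorithm to function-free first-order expressions. His main result (Theorem 2 there) uses a semantics, related to that of Haussler (1989), in which distinct variables denote distinct objects. His results for the normal semantics and for other learning models are derived from it.

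The difficulty in both papers is to show that the list stays short. This is done with an invariant on pairs of list members, checked for each way in which an iteration can change the pair. The same induction appears in recent work (Blum et al., 2023). Arias and Balcázar (2011) gave a simpler validation of the propositional algorithm, using the theory of canonical Horn bases. A propositional result does not by itself give the first-order theorem: the reduction in Section 7 of Khardon (1999) needs range restricted clauses and multiplies the number of clauses by a factor exponential in the number of variables. Later first-order work enlarged the class of expressions (Arias & Khardon, 2002) or the set of queries (Selman & Fern, 2011).

Khardon's own proof develops pairings from direct products and proves a closure property for them (his Lemma 3 and Corollary 1). It continues with a replacement lemma (Lemma 5), two inductions over the run (Lemmas 6 and 7), and a lemma on sizes (Lemma 8).

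Our proof needs neither the products nor the inductions. We treat objects as members of an interpretation, alongside its atoms, so that every stored example is a plain intersection of renamed counter examples. If it violates a ground clause, then one of those counter examples violates the same ground clause. That one counter example shows both that the stored example has no superfluous object and that no earlier member of the list falsifies the clause.

The contribution is this backward argument, which we have not seen elsewhere. Its elementary steps are known. That an intersection can violate a Horn clause only if one of its terms does goes back to McKinsey (1943). The contradiction that ends Lemma 1 is the replacement argument of Angluin, Frazier, and Pitt. The algorithm, the minimisation of objects, the idea of counting atoms and the translations in Section 5 are taken from Khardon. Everything we use is proved below.

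Section 2 fixes the notation and Section 3 gives an example. Section 4 contains the proof, and Section 5 treats the normal semantics and equality.

## 2. Preliminaries

### 2.1. First-order Horn expressions

Fix a finite non-empty set $P$ of predicates of arity at most $a$. There are no constants or function symbols. A *Horn clause* has the form $A_1\wedge\dots\wedge A_r\to h$, where $r\ge 0$, the $A_i$ are atoms, and $h$ is an atom or $\bot$ (false). The variables occurring in a clause are universally quantified, separately for each clause.

We write $\mathcal H(P)$ for the class of conjunctions of Horn clauses, and $\mathcal H^k(P)$, with $k\ge1$, for those with at most $k$ variables per clause. Over $k$ or fewer objects there are at most $\alpha=|P|k^a$ ground atoms.

### 2.2. Examples

Objects are natural numbers. An *interpretation* $I$ is a finite set consisting of some objects, which form its domain $\mathrm{dom}(I)$, together with the ground atoms over them that are true. An example is $\{1,2,p(1,2)\}$. The domain may be empty, and $\bot$ belongs to no interpretation.

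The symbols $\subseteq$ and $\cap$ have their usual meaning for sets, and an intersection of interpretations is an interpretation. A *copy* of $I$ is its image under a permutation of the natural numbers.

### 2.3. Semantics

Substituting objects for the variables of a clause $C$ gives an *instance* $(B,h)$. Here $B$ is the interpretation consisting of all the substituted objects and the ground atoms of the antecedent, and $h$ is the ground consequent. We say that

$$I \text{ breaks } (B,h)\quad\text{if}\quad B\subseteq I \ \text{ and }\ h\notin I .$$

In the *normal semantics* ($\models$), $I$ falsifies $C$ if it breaks some instance of $C$. In the *unique substitution semantics* ($\models_d$), only instances given by 1-1 substitutions count. In both, $I$ is a model of an expression if it falsifies none of its clauses, and copies satisfy the same expressions.

Until Section 5 we use $\models_d$, and all instances are 1-1. Any two instances of a clause then differ by a permutation of the objects.

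### 2.4. The learning model

A target $T\in\mathcal H^k(P)$ with $m$ clauses is hidden from the learner. Its models are *positive* and the other interpretations are *negative*. Instances of its clauses are *target instances*.

A membership query asks whether an interpretation is positive. An equivalence query submits a hypothesis $H\in\mathcal H(P)$. Either $H$ is equivalent to $T$ and the run ends, or a *counter example* on which they disagree is returned. As in Khardon's bounds, the final, successful query is not counted. We let $n$ be the largest number of objects in a counter example. As usual, running time may depend polynomially on the length of the counter examples.

### 2.5. Small interpretations

Call a negative interpretation $I$ *minimal* if $\mathrm{dom}(B)=\mathrm{dom}(I)$ for every target instance $(B,h)$ that it breaks. Such an $I$ has at most $k$ objects, and its copies are minimal too.

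To *minimise* a negative counter example, go once through its objects. Delete each one, with the atoms that mention it, if a membership query shows that the result is still negative. This takes at most $n$ queries.

Deleting an object $b$ leaves broken exactly those previously broken instances that do not involve $b$. Hence the outcome still satisfies $H$. It is also minimal, since an object lying outside a target instance that it breaks would have been deleted in its turn.

## 3. An illustrative example

Let $T$ consist of $C_1=(p(x,y)\to q(x))$ and $C_2=(q(x)\to r(x))$. Suppose that the learner first stores

$$s_1=\{1,2,p(1,2),q(2),r(2)\},$$

which falsifies only $C_1$. The next counter example may be $\{3,q(3)\}$. The learner intersects $s_1$ with the copy $\{2,q(2)\}$, finds the result negative, and keeps it as the new $s_1$. The first position of the list has now moved from $C_1$ to $C_2$, and $C_1$ must be learned afresh at another position.

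Thus a position cannot be assigned a clause in advance. In hindsight, however, its history is simple. Since $s_1$ only shrinks, it has *always* contained $\{2,q(2)\}$. We shall see that, for this reason, no minimised counter example falsifying $C_2$ can ever have gone past it.

## 4. Unique substitution semantics

A *pairing* of $s$ with $I$ is a set $s\cap I'$, where $I'$ is a copy of $I$ and one of $\mathrm{dom}(s)$, $\mathrm{dom}(I')$ contains the other. It is determined by a 1-1 matching of the smaller domain into the larger. So there are at most $k!$ pairings when both have at most $k$ objects.

Let $h\notin s$ be $\bot$ or a ground atom over $\mathrm{dom}(s)$. The *candidate* $c(s,h)$ is the clause with all the atoms of $s$ as its antecedent and $h$ as its consequent, the objects being read as variables.

Table 1 gives Khardon's algorithm A1 in this notation. His pairings become ours when each matched pair of objects is named by its first component. His test that a pairing $J$ has fewer objects or fewer atoms than $s_j$ becomes $J\ne s_j$.

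*Table 1.* The algorithm A1.

> 1. Start with an empty list $S=(s_1,s_2,\dots)$ and with no clauses in $H$.
> 2. While the equivalence query on $H$ returns a counter example $I$:
>    - If $I$ is positive, delete from $H$ the clauses that $I$ falsifies.
>    - If $I$ is negative:
>      - (a) Minimise $I$.
>      - (b) Using membership queries, find the least $j$ for which some pairing $J\neq s_j$ of $s_j$ with $I$ is negative, and replace $s_j$ by $J$. If there is none, append $I$ to $S$ as a new member $s_j$.
>      - (c) Replace the clauses that position $j$ contributes to $H$ by all the candidates of the new $s_j$.

In both cases of step (b) we say that the minimised $I$ is *filed at* $j$. Two facts can be read off the table.

**(F1)** The content of a position only shrinks, and it is an intersection of copies of the counter examples filed there.

**(F2)** If a member $s$ of $S$ breaks a target instance $(B,h)$, then $c(s,h)$ is in $H$. Indeed, $c(s,h)$ is a clause of $T$ with its variables renamed and possibly more atoms in its antecedent, so no positive example deletes it.

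**Lemma 1.** *After any iteration, every member of $S$ is minimal, and no two members falsify the same clause of $T$.*

**Proof:** Only negative interpretations are stored. Let $(B,h)$ be any target instance broken by $s_j$. All the copies whose intersection is $s_j$ contain $B$, and one of them, say $I$, lacks $h$. So $I$ breaks $(B,h)$. Since $I$ is minimal,

$$\mathrm{dom}(B)\subseteq \mathrm{dom}(s_j)\subseteq \mathrm{dom}(I)=\mathrm{dom}(B).$$

Hence $s_j$ is minimal.

Suppose that some $s_i$ with $i<j$ breaks an instance $(B',h')$ of the same clause, and take a copy $I'$ of $I$ that breaks $(B',h')$. Go back to the iteration in which this counter example was filed at $j$. Let $s$ be the content of position $i$ at that time, so that $s\supseteq s_i\supseteq B'$.

The set $s\cap I'$ breaks $(B',h')$. It is also a pairing, because $\mathrm{dom}(I')=\mathrm{dom}(B')\subseteq\mathrm{dom}(s)$. As step (b) went past position $i$, we must have $s\cap I'=s$. So $s$ breaks $(B',h')$, and by (F2) the hypothesis just submitted contained $c(s,h')$. But $I'$ falsifies this clause, since $s\subseteq I'$ and $h'\notin I'$. This is impossible, as a minimised negative counter example satisfies the hypothesis. □

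**Theorem 1** (Khardon, 1999)**.** *Algorithm A1 learns $\mathcal H(P)$ under $\models_d$. For a target $T\in\mathcal H^k(P)$ with $m$ clauses, it makes $E_N+E_P$ equivalence queries and at most $(n+m\,k!)E_N\le(n+mk^k)E_N$ membership queries, where the numbers $E_N$ and $E_P$ of negative and positive counter examples satisfy*

$$E_N\le m\alpha,\qquad E_P\le \alpha E_N .$$

*In the degenerate case where $T$ has no model with a non-empty domain, the first bound is $m\alpha+1$. The running time is polynomial in these bounds and $n^k$.*

The degenerate case is a small correction to the printed statement, and Note 1 shows that it is needed.

**Proof:** Stop the run after any iteration. By Lemma 1, $S$ has at most $m$ members.

Every replacement of an $s$ by a pairing $J$ removes an atom. For let $J$ break the target instance $(B,h)$. If $J$ had all the atoms of $s$, then $s$ would break $(B,h)$ too. Minimality of $s$ would give $\mathrm{dom}(s)=\mathrm{dom}(B)\subseteq J$, and so $J=s$.

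A position starts with at most $\alpha$ atoms. If $t$ atoms remain there, it has therefore received at most $1+\alpha-t$ counter examples. At most one position has $t=0$: of two interpretations without atoms, one with the most objects falsifies every clause that the other does, which Lemma 1 forbids. Hence $E_N\le m\alpha+1$. Note 2 checks that equality occurs only in the degenerate case.

Each negative counter example brings at most $\alpha+1$ candidates into $H$, and by (F2) at least one of them survives all positive counter examples. Each positive counter example deletes a clause, so $E_P\le\alpha E_N$. A negative counter example costs at most $n$ membership queries in step (a) and $m\,k!$ in step (b).

These bounds hold after every iteration, so the algorithm halts, and it can halt only with $H$ equivalent to $T$. Apart from forming queries and candidates, its only work is to evaluate $H$ on counter examples. This involves at most $m(\alpha+1)$ clauses and $n^k$ substitutions for each. □

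Following Angluin, Frazier, and Pitt, Khardon remarks that $E_P$ can be reduced by never offering again, at a given position, a consequent that a positive counter example has deleted there. This preserves (F2). If $s$ breaks the target instance $(B,h)$, then so does every earlier content of its position that lacks $h$, and so $h$ was never deleted there. The proof therefore goes through unchanged. Objects keep their names within a position, so a position has at most $\alpha+1$ consequents in all, and one of them is not deleted. For this version $E_P\le m\alpha$.

## 5. Extensions

We use the version just described. For degenerate targets, one more negative counter example is again to be allowed.

### 5.1. Normal semantics

Form $U(T)$ by taking each clause of $T$ with each partition of its variables, and identifying the variables within each block. It has at most $mk^k$ clauses. Its 1-1 instances are exactly the instances of $T$ under arbitrary substitutions, so $I\models T$ if and only if $I\models_d U(T)$. Let A2 be A1 with $H$ read under $\models$, both in equivalence queries and when deleting clauses.

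**Corollary 1.** *A2 learns $\mathcal H(P)$ under $\models$, with at most $2m\alpha k^k$ equivalence queries and $m^2\alpha k^{3k}+nm\alpha k^k$ membership queries.*

**Proof:** Apply Section 4 to the target $U(T)$. The semantics of $H$ entered only through three facts:

- Models of $H$ are preserved by copying and by deleting objects.
- An interpretation that contains $s$ but not $h$ falsifies $c(s,h)$.
- The clause in (F2) holds in every positive example.

The first two hold under $\models$ as before. So does the third, since that clause comes from a clause of $T$ by substituting variables for variables and adding atoms to the antecedent. The bounds follow on replacing $m$ by $mk^k$. □

### 5.2. Using equality

In the class $\mathcal H(P,=)$, a clause may also have any number of disjuncts $x=y$ and $x\neq y$ on the variables of its relational atoms.

**Corollary 2.** *$\mathcal H(P,=)$ is learnable under $\models$, with the bounds of Corollary 1.*

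**Proof:** A partition of the variables fixes the truth value of each such disjunct. When forming $U(T)$, discard the clause obtained from a partition if one of these disjuncts is true, and otherwise erase them all. Then $U(T)\in\mathcal H^k(P)$, and again $I\models T$ if and only if $I\models_d U(T)$.

Run A1 on this target. In equivalence queries, add to each clause of $H$ the disjunct $x=y$ for every two distinct variables in it. The result has the same models under $\models$ as $H$ has under $\models_d$, so Section 4 applies. □

## 6. Concluding remarks

The analysis of A1 rests on two features of the algorithm: stored examples are intersections of counter examples, and each counter example stops at the first position that it can shrink. Once objects are counted as members of an interpretation, the first-order setting adds little beyond renaming and minimisation. We have simplified only the analysis. The number of membership queries remains exponential in $k$, and the gap to Khardon's lower bound of $\Omega(m\alpha)$ queries is not addressed here.

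## Notes

1. The printed bound is $E_N\le m\alpha$ for all targets, and its proof does not consider a position that passes through all $\alpha+1$ sizes from $\alpha$ to $0$. Let $P$ consist of one 0-ary predicate $q$, and let $T$ be the empty clause $(\to\bot)$. Then $m=\alpha=1$, but $\{q\}$ and $\emptyset$ are two successive negative counter examples.

2. Suppose that $E_N=m\alpha+1$. The count in the proof then forces $S$ to have $m$ members. One of them, $s_i$, has shrunk from an interpretation $F$ with $\alpha$ atoms to one with none, and each of the others has exactly one atom. By Lemma 1, falsification matches the members of $S$ one to one with the clauses of $T$. If $T$ contains the empty clause, it has no model, so assume that it does not.

   The clause of $s_i$ is $C=(\to A)$ for some atom $A$. Since $F$ contains every atom over its domain, it falsifies a clause $D$ of $T$ with consequent $\bot$. Since $F$ is minimal and contains $s_i$, the clause $D$ has at least as many variables as $C$. The member $s_j$ that falsifies $D$ thus has enough objects to instantiate $C$, and it satisfies $C$ with its single atom. So that atom is an instance of $A$, and $A$ has at most one variable, since otherwise it would have two distinct instances in $s_j$. Up to renaming, $D$ is therefore $(A\to\bot)$. No interpretation with an object satisfies both $C$ and $D$.
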